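# MULTIUSER OPTIMIZATION WITH UNCOORDINATED STEPLENGTHS: LOWER BOUNDS FOR LINEAR-SPAN AND SIGN METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed gradient method, each user scales its own gradient by its own steplength. We ask how much efficiency is lost when these steplengths vary adversarially, across users and iterations, within a range of ratio $\rho>1$. We consider unconstrained problems with condition number $\kappa$ and arbitrarily many scalar users. Let $\beta\in(0,\pi/2)$ solve $\tan\beta-\beta=\pi/(\rho-1)$. For strongly monotone Lipschitz maps, every linear-span method needs $\Omega(\kappa^p\log(1/\varepsilon))$ steps, for each $p<\pi/(2\beta)$. This exponent exceeds $1$ for every $\rho>1$ and grows like $\rho^{1/3}$. For smooth strongly convex minimization the same holds for each $p<\pi/(\pi+2\beta)$, an exponent that exceeds $1/2$ and tends to $1$. Thus no fixed range of steplengths preserves the rates of mirror-prox or of accelerated methods. Steplengths can be eliminated by keeping only the signs of the gradients. For methods that sum past signs with a fixed nonincreasing kernel, and monotone problems whose solution lies in the unit cube, we show that constant accuracy needs $\exp(\Omega(\log^2\kappa/\log\log\kappa))$ steps, while $\exp(O(\log^2\kappa))$ steps suffice. The lower bounds concern these two classes of methods, not arbitrary algorithms.

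## 1. Introduction.

A multiuser problem couples the decisions $x_1,\dots,x_N$ of $N$ users through a map $F=(F_1,\dots,F_N)$, whose $i$th component is known only to user $i$. The map may be the gradient of a system cost, a primal-dual map, or the gradient map of a game. Without constraints, the problem is to

$$\text{find } x^*\in\mathbb R^N \text{ such that } F(x^*)=0. \tag{1.1}$$

In a large network it is hard to make all users apply the same steplength, so user $i$ actually contributes a step $\alpha_i^kF_i(x^k)$ with its own factor $\alpha_i^k$.

Koshal, Nedić and Shanbhag [12] studied this lack of coordination for a regularized primal-dual projection method. Their contraction estimate requires $\alpha_{\max}/\alpha_{\min}-1=O(1/\kappa)$, where $\kappa$ is the condition number. They proposed to treat steplength variation as noise, and suggested that faster methods might lose some efficiency under it. They left open the behavior of mirror-prox [13] and dual extrapolation [14] when steplengths come from a prescribed range.

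We show that, under this noise, a loss is unavoidable and affects the exponent of the complexity. There are two results.

(1) *Linear-span methods.* These form arbitrary linear combinations of past steps, with coefficients common to all users. With equal steplengths, their complexity is of order $\kappa$ for strongly monotone maps and $\sqrt\kappa$ for strongly convex minimization. Theorem 3.5 shows that every steplength ratio $\rho>1$ raises both exponents. For monotone maps, the exponent is unbounded as $\rho$ grows.

(2) *Sign methods.* A method that uses only $\operatorname{sign}F_i$ is unaffected by steplengths. Theorem 4.2 shows that no such method with a fixed nonincreasing memory kernel is polynomial in $\kappa$. Proposition 4.3 shows that this bound is sharp up to a factor $\log\log\kappa$ in the exponent.

The closest prior work concerns relative errors. A steplength range of ratio $\rho$ is a special relative error of size $(\rho-1)/(\rho+1)$. Vasin et al. [17] showed that extragradient keeps its rate under relative errors of order $\kappa^{-1/2}$. Vasin and Gasnikov [16] proved a linear-span lower bound for minimization with relative errors, by giving the oracle a complex spectrum; see also [2]. We use this spectral idea in Section 3.2. Their perturbation, however, is a matrix that mixes coordinates, which steplengths cannot do. Our main step, in Section 3.1, is a nonlinear embedding in which steplengths alone imitate such a perturbation.

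Related is also the work on scale-free steps. Sign methods can fail on nonsmooth or stochastic convex problems [10], and user-wise normalized gradients arise under preference feedback [4]. Convergence of Frank–Wolfe methods for monotone problems was established in [9], with rates on polytopes in [8]. In Section 4 we prescribe a bad trajectory and then interpolate a map through it, a device used for the heavy-ball method in [7].

The paper is organized as follows. Section 2 describes the model. Section 3 treats linear-span methods and Section 4 treats sign methods. Section 5 lists what remains open.

Throughout, $\|\cdot\|$ is the Euclidean norm, $u\circ v$ is the componentwise product, $a\wedge b=\min\{a,b\}$, and $\operatorname{sign}0=0$. When two points are compared, $\Delta$ denotes the difference of a quantity at these points.

## 2. Problem Formulation.

Every user has a scalar decision, and we make the following assumption.

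**Assumption 1.** *The map $F:\mathbb R^N\to\mathbb R^N$ is $\mu$-strongly monotone and $L$-Lipschitz, with $L/\mu\le\kappa$.*

Problem (1.1) then has a unique solution. We say that it is a *minimization problem* if $F$ is the gradient of

$$f(x)=\sum_{i=1}^N\frac\mu2x_i^2+c(x) \tag{2.1}$$

with $c$ convex. This is a regularized multiuser problem of [12] without constraints. As usual for dimension-free bounds, $N$ may be as large as the construction requires.

At a point $x^k$, the users return the step $\alpha^k\circ F(x^k)$, where

$$\alpha_{\min}\le\alpha_i^k\le\alpha_{\max},\qquad \rho=\alpha_{\max}/\alpha_{\min}.$$

The method does not control the factors $\alpha_i^k$. It matters that they may change with $k$. Constant steplengths amount to a change of inner product, which multiplies the condition number by at most $\rho$.

**Definition 2.1.** *A linear-span method starts at $x^0=0$ and chooses*
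$$x^{k+1}\in\operatorname{span}\{\alpha^j\circ F(x^j):0\le j\le k\}.$$

The coefficients may be adaptive or random. Every point at which $F$ is evaluated counts as an iterate, and so does the output.

**Example 1.** The Euclidean mirror-prox method with user-specific steplengths is
$$x^{2k+1}=x^{2k}-\alpha^{2k}\circ F(x^{2k}),\qquad x^{2k+2}=x^{2k}-\alpha^{2k+1}\circ F(x^{2k+1}).$$
It is a linear-span method. So are the unconstrained Euclidean forms of dual extrapolation, FISTA [5], and their restarted or averaged variants.

The second class discards the magnitudes of the steps.

**Definition 2.2.** *Let $\frac14\ge w_1\ge w_2\ge\dots\ge0$. In a fading-memory sign method with kernel $w$, user $i$ computes its decision $y_i^k$, $k\ge1$, as a deterministic function of its own past signs $z_i^j=-\operatorname{sign}F_i(y^j)$. As long as its earlier decisions have stayed in $[-\frac12,\frac12]$, this function is*
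$$y_i^k=\sum_{j=1}^{k-1}w_jz_i^{k-j}. \tag{2.2}$$

The rule outside this interval is arbitrary, which allows projection onto the cube $[-1,1]^N$. The class contains sign descent with a small constant step ($w_j=\eta$) and the Frank–Wolfe method on the cube with a small constant step ($w_j=\eta(1-\eta)^{j-1}$). The kernel may be tuned to $\kappa$ and $N$.

## 3. A Lower Bound for Linear-Span Methods.

Fix $\rho>1$, and let $\beta\in(0,\pi/2)$ be the unique solution of

$$\tan\beta-\beta=\frac{\pi}{\rho-1}. \tag{3.1}$$

In Section 3.1 we show that steplengths can rotate what a linear-span method sees by any angle below $\pi/2-\beta$. Section 3.2 selects a spectrum, and Section 3.3 builds the instances.

### 3.1. Rotation by steplengths.

Throughout this subsection, fix $\theta\in(0,\pi/2-\beta)$.

**Lemma 3.1.** *There is a smooth $\pi$-periodic function $W$ with values in $(1,\rho)$ such that*
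$$\int_{-\pi/2}^{\pi/2}W(\phi)\cos\phi\,\sin(\phi-\theta)\,d\phi=0. \tag{3.2}$$

*Proof.* Let $\theta_0=\pi/2-\beta$. Let $W_0$ equal $\rho$ on $(\theta_0,\pi/2)$ and $1$ on $(-\pi/2,\theta_0]$. With $W_0$ and $\theta_0$ in place of $W$ and $\theta$, the integral equals
$$-\frac\pi2\cos\beta+\frac{\rho-1}{2}(\sin\beta-\beta\cos\beta),$$
which vanishes by (3.1). Thus
$$\int W_0\cos\phi\sin\phi\,d\phi=\tan\theta_0\int W_0\cos^2\phi\,d\phi.$$
Since $\theta<\theta_0$, the integral in (3.2) is positive for $W_0$. It remains positive for a smooth periodic approximation of $W_0$ with values in $(1,\rho)$. It is negative for a constant in $(1,\rho)$. A convex combination of these two functions satisfies (3.2). □

We use the theorem of Seymour and Zaslavsky [15]: for every $t$, a Euclidean sphere contains a finite set on which each polynomial of degree at most $t$ has the same average as on the sphere. Such a set is called a $t$-design.

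**Lemma 3.2.** *There are $a,K_1>0$, depending only on $\rho$ and $\theta$, with the following property. For every $n\ge2$ there exist $N$, a matrix $E\in\mathbb R^{N\times n}$ with $E^TE=I$, and a $K_1$-Lipschitz map $U$ from orthonormal pairs $(e,e')$ in $\mathbb R^n$ to $\mathbb R^N$, such that*
$$E^TU(e,e')=a(e+e'\tan\theta),\qquad U(e,e')=\omega\circ Ee\ \text{ for some }\omega\in[1,\rho]^N.$$

*Proof.* Define $h:\mathbb R^2\to\mathbb R$ by $h(R\cos\phi,R\sin\phi)=W(\phi)R\cos\phi$. It is positively homogeneous and smooth away from the origin, hence Lipschitz.

Let $\xi$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$. The pair $(\xi^Te,\xi^Te')$ is rotation invariant in the plane, with mean square norm $2$. By (3.2), and by reflection symmetry in the directions orthogonal to $e$ and $e'$,
$$\mathbb E\big[h(\xi^Te,\xi^Te')\,\xi\big]=a(e+e'\tan\theta),\qquad a=\frac2\pi\int_{-\pi/2}^{\pi/2}W\cos^2\phi\,d\phi. \tag{3.3}$$
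The standard moment formulas give, for every vector $s$,
$$\mathbb E\,\xi\xi^T=I,\qquad G(e):=\mathbb E\,(\xi^Te)^2\xi\xi^T=\tfrac{n}{n+2}(I+2ee^T),\qquad \mathbb E\,(\xi^Ts)^6\le15\|s\|^6. \tag{3.4}$$

Let $\xi_1,\dots,\xi_N$ be a $t$-design with $t\ge6$, and let $E$ have rows $\xi_i^T/\sqrt N$. Relations (3.4) hold for averages over the design, so $E^TE=I$. Put
$$s(e,e')=G(e)^{-1}\Big(a(e+e'\tan\theta)-\frac1N\sum_{i}h(\xi_i^Te,\xi_i^Te')\,\xi_i\Big),$$
$$U_i(e,e')=\frac1{\sqrt N}\Big(h(\xi_i^Te,\xi_i^Te')+(\xi_i^Te)^2\,\xi_i^Ts(e,e')\Big).$$
The choice of $s$ gives the required value of $E^TU$.

The integrand in (3.3) is continuous in $(\xi,e,e')$ on a compact set, so it is a uniform limit of polynomials. Hence $s\to0$ uniformly as $t\to\infty$. Moreover, $U_i$ is $(Ee)_i$ multiplied by a value of $W$ plus $(\xi_i^Te)(\xi_i^Ts)$. The last term is at most $n\|s\|$ in modulus. Since $W$ stays away from $1$ and $\rho$, we can fix $t$ so that all multipliers lie in $[1,\rho]$ and $\|s\|\le1$.

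It remains to check that the Lipschitz constant does not depend on $n$. The first term of $U$ is Lipschitz with the constant of $h$, because $E$ is an isometry. The sum in the definition of $s$ is $E^T$ applied to this term. Also,
$$G(e)^{-1}=\tfrac{n+2}n\big(I-\tfrac23ee^T\big)$$
is bounded and Lipschitz uniformly in $n$. Thus $s$ is Lipschitz with a constant depending only on $\rho$ and $\theta$. By Hölder's inequality and (3.4), the second term of $U$ changes by at most $\sqrt{15}\,(2\|\Delta e\|+\|\Delta s\|)$. □

We now pass from orthonormal pairs to the set
$$\mathcal K=\{(v,z)\in\mathbb R^n\times\mathbb R^n:\ \|v\|=\|z\|,\ v^Tz\ge\|v\|^2\cos\theta\}.$$
Below, $z$ will be the true value of an $n$-dimensional map, and $v$ will be the value that the method sees.

**Lemma 3.3.** *With $E$ as in Lemma 3.2, there is a map $\Theta:\mathcal K\to\mathbb R^N$ such that:*

*(i) $E^T\Theta(v,z)=z$;*

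*(ii) $\Theta(v,z)=\lambda\,\omega\circ Ev$ for some $\lambda>0$ and $\omega\in[1,\rho]^N$;*

*(iii) $\|\Delta\Theta\|\le K(\|\Delta v\|+\|\Delta z\|)$, where $K$ depends only on $\rho$ and $\theta$.*

*Proof.* Let $\Theta(0,0)=0$. For $v\ne0$, put $e=v/\|v\|$ and $z^\perp=z-(e^Tz)e$, and define
$$\Theta(v,z)=c_1Ee+c_2\,U\Big(e,\frac{z^\perp}{\|z^\perp\|}\Big),\qquad c_1=e^Tz-\|z^\perp\|\cot\theta,\qquad c_2=\frac{\|z^\perp\|\cot\theta}{a}.$$
The second term is omitted when $z^\perp=0$. Property (i) follows from Lemma 3.2.

The angle between $v$ and $z$ is at most $\theta$, so $c_1\ge0$. Each component of $Ee$ is therefore multiplied by a number between $c_1+c_2>0$ and $\rho(c_1+c_2)$. This gives (ii).

For (iii), we use the inequality
$$\|b\|\,\Big\|\frac b{\|b\|}-\frac{b'}{\|b'\|}\Big\|\le2\|b-b'\|.$$
Applied to $v$, with $\|z\|=\|v\|$, it shows that $e^Tz$ and $z^\perp$ are Lipschitz on $\mathcal K$. So are $c_1$ and $c_2$. Next, $\|U\|\le\rho$, $c_1\le\|v\|$, and $c_2$ is a constant multiple of $\|z^\perp\|\le\|v\|$. Applying the inequality to $v$ and to $z^\perp$ thus bounds the change of each term of $\Theta$. □

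### 3.2. The spectrum.

The next lemma is a form of the Bernstein–Walsh argument used in [16].

**Lemma 3.4.** *Let $\gamma\in(0,2)$, $\tau\in(0,1]$ and $T\ge1$. There are finitely many $b_j\in\mathbb C$, and weights $\nu_j\ge0$ summing to one, such that*
$$0\le\arg b_j\le\pi-\tfrac{\gamma\pi}2,\qquad \tau\sin\tfrac{\gamma\pi}2\le|b_j|\le5,$$
*and every real polynomial $P$ with $P(0)=1$ and degree at most $k\le T$ satisfies*
$$\sum_j\nu_j|P(b_j)|^2\ge(1-\tau^{1/\gamma})^{2k}.$$

*Proof.* Let $\psi(\zeta)=\tau-(1-\zeta)^\gamma/\zeta$ on the punctured closed unit disc. For $\zeta=e^{i\phi}$ with $0<\phi\le\pi$, the number $\psi(\zeta)-\tau$ has modulus at most $4$ and argument $(\pi-\phi)(1-\gamma/2)$. Hence $\psi$ maps the closed upper semicircle into the stated region.

On $(0,1]$, the function $\psi$ increases from $-\infty$ to $\tau$. Its zero $\zeta_0$ satisfies $(1-\zeta_0)^\gamma=\tau\zeta_0$, so $\zeta_0\ge1-\tau^{1/\gamma}$.

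The function $\zeta^kP(\psi(\zeta))$ is analytic in the disc, is continuous on its closure, and equals $\zeta_0^k$ at $\zeta_0$. Poisson's formula and Jensen's inequality give
$$\zeta_0^{2k}\le\int|P(\psi)|^2\,d\nu,$$
where $\nu$ is harmonic measure at $\zeta_0$. Since $P$ is real, we may fold $\nu$ onto the upper semicircle. For degrees at most $T$, the integral depends on finitely many moments of $\psi$. Carathéodory's theorem provides a finitely supported probability measure with the same moments. □

### 3.3. The lower bound.

For minimization we need the following extension theorem [1]. Let $\varphi$ and $G$ be defined on a subset $S$ of a Euclidean space, and suppose that
$$\varphi(x)-\varphi(x')-G(x')^T(x-x')\ge\frac1{2M}\|G(x)-G(x')\|^2\qquad\text{for all }x,x'\in S. \tag{3.5}$$
Then $\varphi$ extends to a convex function whose gradient is $M$-Lipschitz and equals $G$ on $S$.

**Theorem 3.5.** *Let $\rho>1$, let $\beta$ be given by (3.1), and suppose that either*

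*(a) $1<p<\dfrac{\pi}{2\beta}$, or*

*(b) $\dfrac12<p<\dfrac{\pi}{\pi+2\beta}$.*

*There is $C=C(\rho,p)$ such that the following holds for all $\kappa\ge C$ and $T\ge1$. There exist $N$, a map $F$ satisfying Assumption 1 with $x^*\neq 0$, and steplengths $\alpha_i(x)\in[\alpha_{\min},\alpha_{\max}]$ depending only on the current point, for which every linear-span method satisfies*
$$\|x^k-x^*\|\ge\big(1-(C/\kappa)^p\big)^k\,\|x^0-x^*\|\qquad\text{for all }k\le T.$$
*In case (b), the instance is a minimization problem of the form (2.1).*

*Proof.* Put $\gamma=1/p$. In case (a) we have $\gamma\pi/2>\beta$, and we choose $\theta\in(\pi/2-\gamma\pi/2,\ \pi/2-\beta)$. In case (b) we take $\theta=\pi-\gamma\pi/2$, which lies in $(0,\pi/2-\beta)$. In both cases
$$\phi_0=\pi-\gamma\pi/2-\theta\in[0,\pi/2),$$
and $\phi_0=0$ in case (b).

Take $b_j$ and $\nu_j$ from Lemma 3.4, with $\tau$ to be chosen later, and set
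$$a_j=|b_j|\exp\big(i\max\{\arg b_j-\theta,\,0\}\big).$$
Regard $A=\operatorname{diag}(a_j)$ and $B=\operatorname{diag}(b_j)$ as real matrices on $\mathbb R^n$, with two real coordinates for each $j$. Let $y^*$ have complex coordinates $\sqrt{\nu_j}$.

Since $|a_j|=|b_j|$ and the arguments differ by at most $\theta$, we have $(By,Ay)\in\mathcal K$ for every $y$. Define
$$u(y)=\Theta\big(B(y-y^*),A(y-y^*)\big).$$
For two points, write $Q=\sum_j|b_j||\Delta y_j|^2$ and $c_0=\cos\phi_0$. By Lemmas 3.3 and 3.4,
$$\Delta u^TE\,\Delta y=\Delta y^TA\,\Delta y\ge c_0Q,\qquad \|\Delta u\|^2\le20K^2Q,\qquad Q\ge\tau\sin\tfrac{\gamma\pi}2\,\|\Delta y\|^2. \tag{3.6}$$
We now construct $F$ so that $F(Ey)=u(y)$ for all $y$.

*Case (a).* Write $x=Ey+w$ with $y=E^Tx$, and set
$$F(x)=u(y)+\Lambda w,\qquad \Lambda=1+10K^2/c_0.$$
By (3.6) and Young's inequality,
$$\Delta F^T\Delta x\ge c_0Q-\|\Delta u\|\|\Delta w\|+\Lambda\|\Delta w\|^2\ge\frac{c_0}2Q+\|\Delta w\|^2.$$
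So $F$ is strongly monotone with constant $\frac12c_0\tau\sin\frac{\gamma\pi}2$. It is Lipschitz with constant $10K+\Lambda$.

*Case (b).* Here $A$ is symmetric and $\Delta y^TA\Delta y=Q$. Let $\mu=\frac12\tau\sin\frac{\gamma\pi}2$. On the range of $E$, define
$$\varphi(Ey)=\tfrac12(y-y^*)^TA(y-y^*)-\tfrac\mu2\|y\|^2,\qquad G(Ey)=u(y)-\mu Ey.$$
By Lemma 3.3(i), the left side of (3.5) equals $\frac12Q-\frac\mu2\|\Delta y\|^2$, which is at least $Q/4$. By (3.6), $\|\Delta G\|^2\le(40K^2+1)Q$. Hence (3.5) holds with $M=80K^2+2$. Let $c$ be the convex extension of $\varphi$, and let $F$ be the gradient of (2.1).

In both cases $x^*=Ey^*$, and $L/\mu\le C/\tau$ for some $C=C(\rho,p)$. Choose $\tau=C/\kappa$.

It remains to choose the steplengths. At $x=Ey$, Lemma 3.3(ii) gives $F(x)=\lambda\,\omega\circ EB(y-y^*)$. Set $\alpha_i(x)=\alpha_{\max}/\omega_i$, which lies in the permitted range. Then
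$$\alpha(x)\circ F(x)=\lambda\,\alpha_{\max}\,EB(y-y^*).$$
Off the range of $E$, the steplengths are arbitrary.

By induction, a linear-span method never leaves the range of $E$, and
$$x^k-x^*=-EP_k(B)y^*$$
for a real polynomial $P_k$ of degree at most $k$ with $P_k(0)=1$. Therefore $\|x^k-x^*\|^2=\sum_j\nu_j|P_k(b_j)|^2$, while $\|x^0-x^*\|=1$. Lemma 3.4 completes the proof. □

Consequently, for large $\kappa$, reducing the initial distance by a factor $\varepsilon$ takes $\Omega(\kappa^p\log(1/\varepsilon))$ steps. A single instance serves for all linear-span methods, including randomized ones. Table 3.1 shows the two limiting exponents.

| | $\rho\downarrow1$ | $\rho=2$ | $\rho=10$ | $\rho=100$ | $\rho\to\infty$ |
|---|---|---|---|---|---|
| Monotone maps, $\pi/(2\beta)$ | $1+\frac{2(\rho-1)}{\pi^2}$ | 1.16 | 1.76 | 3.54 | $\frac\pi2\big(\frac\rho{3\pi}\big)^{1/3}$ |
| Minimization, $\pi/(\pi+2\beta)$ | $\frac12+\frac{\rho-1}{2\pi^2}$ | 0.54 | 0.64 | 0.78 | $1$ |

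TABLE 3.1. *Exponents in Theorem 3.5. The outer columns give leading-order behavior.*

For minimization, the gradient method with $\alpha_{\max}=1/L$ decreases $f$ by at least $\frac12\alpha_{\min}\|\nabla f\|^2$ per step. It therefore reduces $f-f^*$ by a factor $\varepsilon$ in $O(\rho\kappa\log(1/\varepsilon))$ steps. As the range widens, the largest exponent of $\kappa$ that acceleration could save tends to zero.

## 4. A Lower Bound for Sign Methods.

We turn to Definition 2.2, and to problems whose solution lies in $[-1,1]^N$. The goal is constant accuracy, namely a point $x$ with $\|x-x^*\|\le\frac12\sqrt N$.

The hard instance has users that oscillate on every dyadic time scale. Users on one scale contribute positively to monotonicity at long time lags, and negatively only through a much shorter scale. Slightly larger weights on the shorter scales absorb the negative terms.

### 4.1. One time scale.

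Let $\Omega(t)=w_1+\dots+w_t$ for $t\ge1$, and $\Omega(t)=0$ for $t\le0$. On the nonnegative integers, $\Omega$ is nondecreasing and concave. If $y(k)=\sum_{j\ge1}w_jz(k-j)$ with $|z|\le1$, then
$$|y(k+\ell)-y(k)|\le\Omega(\ell)+\sum_{j\ge1}(w_j-w_{j+\ell})\le2\Omega(\ell). \tag{4.1}$$

A *burst* of length $H$ is the sequence $z_H$ equal to $-1$ on $[-H,0)$, to $+1$ on $[0,H)$, and to $0$ elsewhere. Its response is
$$\varphi(i)=\sum_{j\ge1}w_jz_H(i-j)=-\Omega(i+H)+2\Omega(i)-\Omega(i-H).$$
The following facts are immediate from this formula.

- $\varphi=0$ on $(-\infty,-H]$, and the minimum of $\varphi$ is $\varphi(0)=-\Omega(H)$.
- $\varphi(i)-\varphi(i-1)=2w_i-w_{i+H}\in[w_i,2w_i]$ for $1\le i\le H$.
- $\varphi\ge0$ on $[H,\infty)$, by concavity.

Also $|\varphi|\le\Omega(H)$ on $(-H,H)$. From any $i\ge H$, the sum $\varphi(i)+\varphi(i+H)+\cdots$ telescopes to at most $\Omega(H)$. Hence
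$$\sum_{j\in\mathbb Z}|\varphi(i+2Hj)|\le2\Omega(H)\qquad\text{for all }i. \tag{4.2}$$

For a lag $\ell\ge1$, write $\delta g(i)=g(i+\ell)-g(i)$.

**Lemma 4.1.** *Let $w_1>0$, let $H,m\ge2$ be powers of two, and let $a=\max\{H/m,1\}$. There is a sequence $u\le0$, supported in $[1,H-1]$, with the following properties for every lag $\ell$. First, $|\delta u|\le2\Omega(\ell\wedge a)/a$. Second, the sums $S(j)=\sum_{i\le j}\delta u(i)\,\delta\varphi(i)$ satisfy, for every integer $j$,*
$$\frac1m\sum_{\nu=0}^{m-1}S(j-2H\nu)\ \ge\ \frac14\,\Omega(H)^2I-18\,\Omega(\ell\wedge a)\,\Omega(\ell\wedge H), \tag{4.3}$$
*where $I=1$ if $\ell\ge2H$ and $j+\ell\ge(2m-1)H$, and $I=0$ otherwise.*

*Proof.* If $\Omega(H)<4\Omega(1)$, then $u=0$ works. Otherwise, let $n$ be the first positive index with $\varphi(n)\ge-\Omega(H)/2$. Since $\Omega(H/2)\ge\Omega(H)/2$, we have $n\le H/2$. Also
$$\varphi(n)\le-\Omega(H)/2+2\Omega(1)\le0.$$

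Let $\chi(i)$ equal $\varphi(0)$ for $i\le0$, $\varphi(i)$ for $0\le i\le n$, and $\varphi(n)$ for $i\ge n$. Define
$$u(i)=-\frac{\chi(i)-\chi(i-a)}a,\qquad e=\varphi-\chi,\qquad d=\delta\chi.$$
Then $u\le0$ is supported in $[1,n+a-1]\subseteq[1,H-1]$. The sequence $e$ is nonnegative, vanishes on $[0,n]$, and equals $\Omega(H)$ on $(-\infty,-H]$.

We have $0\le d\le2\Omega(\ell\wedge H)$ and $\delta u(i)=-(d(i)-d(i-a))/a$. The second difference $d(i)-d(i-a)$ can be written as the difference of two increments of $\chi$ of lag $\ell$, or of two increments of lag $a$. Hence it is at most $2\Omega(\ell\wedge a)$ in modulus, which proves the first claim.

The one-step increments of $\chi$ are the difference of two nonnegative nonincreasing sequences on $[1,n]$, namely $2w_i$ and $w_{i+H}$. It follows that $\sum_i|d(i)-d(i-1)|\le6\Omega(\ell\wedge H)$, and so
$$\sum_i|\delta u(i)|\le6\,\Omega(\ell\wedge H). \tag{4.4}$$

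If $\ell\le a$, relations (4.1) and (4.4) give $|S(j)|\le12\Omega(\ell)^2$, and (4.3) follows. Assume from now on that $\ell>a$.

Summation by parts gives
$$\sum_{i\le j}\delta u\,\delta\chi=-\frac a2\sum_{i\le j}(\delta u)^2-R(j),\qquad R(j)=\frac1{2a}\sum_{j-a<i\le j}d(i)^2.$$
By (4.4), the first term on the right is at least $-6\Omega(a)\Omega(\ell\wedge H)$.

Since $u\le0\le e$,
$$\sum_{i\le j}\delta u\,\delta e\ge\sum_{i\le j}|u(i+\ell)|\,e(i)-2\sum_i|u(i)|\,e(i).$$
The last sum involves only the indices $n<i<n+a$, where $e\le2\Omega(a)$ and $|u|\le2\Omega(a)/a$. Therefore
$$S(j)\ge\sum_{i\le j}|u(i+\ell)|\,e(i)-R(j)-14\,\Omega(a)\,\Omega(\ell\wedge H). \tag{4.5}$$

*Case 1 ($a<\ell<2H$).* Here $R(j)\le2\Omega(\ell\wedge H)^2$, and $R(j)=0$ unless $-2H<j<H$. At most two of the $m$ points in (4.3) lie in this interval. Since $\Omega(H)/m\le\Omega(a)$, the average of $R$ is at most $4\Omega(a)\Omega(\ell\wedge H)$. Now (4.5) gives (4.3).

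*Case 2 ($\ell\ge2H$).* Whenever $u(i+\ell)\ne0$, we have $e(i)=\Omega(H)$. So the sum in (4.5) equals $\Omega(H)V$, where
$$V=\sum_{i\le j+\ell}|u(i)|=\frac1a\sum_{j-a<i\le j}\big(\chi(i+\ell)-\chi(0)\big).$$
Because $d(i)\le\chi(i+\ell)-\chi(0)\le\Omega(H)$, we have $R(j)\le\frac12\Omega(H)V$. Hence
$$S(j)\ge\tfrac12\Omega(H)V-14\,\Omega(a)\Omega(H).$$
If $j+\ell\ge H$, then $V=\varphi(n)-\varphi(0)\ge\Omega(H)/2$. When $I=1$, this condition holds at all $m$ points in (4.3). □

### 4.2. The lower bound.

**Theorem 4.2.** *For every sufficiently large $\kappa$ there is an $N$ with the following property. For every fading-memory sign method, there exist a map $F$ satisfying Assumption 1, with $x^*\in\{0,1\}^N$, and a set of $N/3$ users such that*
$$x_i^*=1\quad\text{and}\quad y_i^k=0\qquad\text{for all }k\le\exp\Big(\frac{\log^2\kappa}{192\log\log\kappa}\Big)$$
*for every user $i$ in this set. In particular, every linear combination of these iterates is at distance at least $\sqrt{N/3}$ from $x^*$.*

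*Proof.* If $w_1=0$, nobody moves, and we can take $F_i(x)=x_i-1$. Assume $w_1>0$, and set
$$\sigma=\frac{24\log\log\kappa}{\log\kappa}\le1,\qquad T=\lfloor\kappa^{1/(8\sigma)}\rfloor,\qquad J=1+\lfloor\log_2T\rfloor.$$
Let $m$ be the least power of two with $m\ge(10^4/\sigma)^{2/\sigma}$. Then $m\le\kappa^{1/8}$ for large $\kappa$. Let $T_0$ be the largest $t\le T$ with $\Omega(t)\le\frac14$. If $T_0<T$, then $\Omega(T_0)>\frac18$.

We prescribe points $y^k$ and values $F^k$ for $1\le k\le T$, and then interpolate.

*Step 1: the users.* There are three groups of equal size.

The *hidden* users have $y_i^k=0$, $F_i^k=0$ and $x_i^*=1$.

The *runners* have $F_i^k=y_i^k-1$ and $x_i^*=1$, and they follow the method's rule. For $k\le T_0+1$, they are at $\Omega(k-1)\le\frac14$.

The *oscillators* have $x_i^*=0$. They are divided equally among the $J$ types $H=1,2,4,\dots$. Types with $H>T_0$ have zero signs and zero values, and are ignored below. An oscillator of type $H$ has a starting center $c$ and signs $\epsilon_0,\epsilon_1,\ldots\in\{\pm1\}$. Its sign sequence is
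$$z(k)=\sum_{j\ge0}\epsilon_j\,z_H(k-c-2Hj),$$
and its decisions are given by (2.2). By (4.2), they stay in $[-\frac12,\frac12]$. All sign choices that matter up to time $T$ are equally represented, and so are all admissible values of $c$.

- For $H\ge2$, the center ranges over $2mH$ consecutive integers beginning at $(2m+1)H$. With $u$ from Lemma 4.1, the value at time $k$ is
$$H^{1-\sigma}\sum_j\epsilon_j\,u(k-c-2Hj).$$
- For $H=1$, the center is $2$ or $3$. The value is $-m\Omega(1)\epsilon_j$ at time $c+2j$, and zero at other times.

In both cases, the value is zero or has sign opposite to $z(k)$. The number of users can be chosen to depend only on $T$ and $m$.

*Step 2: pairs of iterates.* Fix $s<t\le T$ and let $\ell=t-s$. Let $B_H$ be the mean of $\Delta F_i\,\Delta y_i$ over the oscillators of type $H$. Averaging over the signs $\epsilon_j$ removes all products of different bursts.

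For $H\ge2$, split the possible starting centers into $m$ blocks of length $2H$. As $c$ ranges over one block, the numbers $c+2Hj$ cover each integer from the start of that block onward exactly once. Thus $B_H$ is $\frac12H^{-\sigma}$ times the left side of (4.3), with $j=s-(2m+1)H$. Writing $a_H=\max\{H/m,1\}$, we obtain
$$H^\sigma B_H\ge\tfrac18\,\Omega(H)^2\,\mathbf 1[\ell\ge2H,\ t\ge4mH]-9\,\Omega(\ell\wedge a_H)\,\Omega(\ell\wedge H). \tag{4.6}$$
Moreover, $B_H=0$ unless $t\ge2mH$, in which case we say that type $H$ has *started*.

For $H=1$, a burst centered at $t$ contributes $m\Omega(1)^2$, and all other contributions are nonnegative. Hence $B_1\ge\frac12m\Omega(1)^2$.

Let $h$ be the largest type with $2h\le\ell$ and $4mh\le t$, or let $h=1$ if there is none. If a type $H\ge4h$ has started, then $4m(2h)\le t$, so maximality of $h$ forces $\ell<4h$. For every started type, it follows that
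$$\Omega(\ell\wedge H)\le4\Omega(h\wedge H),\qquad\Omega(\ell\wedge a_H)\le4\Omega(h\wedge a_H). \tag{4.7}$$

In the following sums, $H$ runs over powers of two. Put
$$P=m\Omega(1)^2+\sum_{2\le H\le h}H^{-\sigma}\Omega(H)^2.$$
Since $1-2^{-\sigma}\ge\sigma/2$,
$$\sum_{H\ge1}H^{-\sigma}\Omega(h\wedge H)^2\le\frac{2P}\sigma,\qquad\sum_{H\ge2}H^{-\sigma}\Omega(h\wedge a_H)^2\le\frac{2P}{\sigma m}+\frac{2P}{\sigma m^\sigma}\le\frac{4P}{\sigma m^\sigma}.$$
By (4.6), (4.7) and the Cauchy–Schwarz inequality,
$$\sum_HB_H\ge\frac P8-\frac{144\sqrt8}{\sigma m^{\sigma/2}}\,P\ge\frac P{16}\ge\frac{T^{-\sigma}\Omega(h)^2}{16}. \tag{4.8}$$

On the other hand, (4.1), (4.2), (4.7) and Lemma 4.1 show that every oscillator satisfies
$$|\Delta y_i|\le16\,\Omega(h),\qquad|\Delta F_i|\le16m\,\Omega(h).$$
Let $c_1=T^{-\sigma}/(8192Jm^2)$. Summed over the oscillators,
$$\Delta F^T\Delta y\ge c_1\big(\|\Delta y\|^2+\|\Delta F\|^2\big). \tag{4.9}$$
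The same inequality holds for the runners, where $\Delta F=\Delta y$, and trivially for the hidden users.

*Step 3: pairs with the solution.* Assign the value $0$ to $x^*$, and compare it with $y^t$. On the oscillators, the data at $x^*$ coincide with the data at time $1$. So (4.9) still holds for oscillators and runners. The hidden users add $N/3$ to $\|\Delta y\|^2$, and we must pay for this.

If $t\le T_0+1$, each runner contributes at least $9/16$ to $\Delta F^T\Delta y$. If $t>T_0+1$, the pair $(1,t)$ has $h\ge T_0/(8m)$, so $\Omega(h)\ge1/(64m)$. By (4.8), the oscillators then contribute at least $c_1/8$ on average.

In either case $\Delta F^T\Delta y\ge(c_1/8)(N/3)$. Averaging this with (4.9) shows that (4.9) holds over all users, and for all pairs of data points, with $c_1/16$ in place of $c_1$.

*Step 4: interpolation.* The data points are distinct, because $B_1>0$. Subtract $\eta z(k)$ from the value of each oscillator at time $k$. For small $\eta>0$, inequality (4.9) persists with $c_2=c_1/32$, and now $z=-\operatorname{sign}F$ holds exactly.

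Put $G=F-\frac{c_2}2I$ on the data. Then $\Delta G^T\Delta y\ge\frac{c_2}2\|\Delta G\|^2$, so $I-c_2G$ is nonexpansive. By Kirszbraun's theorem [11], it has a nonexpansive extension to $\mathbb R^N$. The resulting map $F$ is $\frac{c_2}2$-strongly monotone and $\frac3{c_2}$-Lipschitz. Its condition number is
$$O(m^4T^{2\sigma}J^2)=O(\kappa^{3/4}J^2),$$
which is at most $\kappa$ for large $\kappa$. By induction on $k$, the method applied to $F$ generates $y^1,\dots,y^T$. □

### 4.3. Near-sharpness.

To see that Theorem 4.2 cannot be improved by much, we use the Grünwald–Letnikov weights. For $\gamma\in(0,\frac12)$, define $a_j>0$ by
$$(1-\zeta)^\gamma=1-\sum_{j\ge1}a_j\zeta^j.$$
They sum to one, and
$$\sum_{j>k}a_j=\prod_{j=1}^k(1-\gamma/j)\le(k+1)^{-\gamma}.$$
Let $X=[-1,1]^N$ and $x^k=0$ for $k\le0$. For $k\ge1$, consider the method
$$y^k=\sum_{j\ge1}a_jx^{k-j},\qquad x^k=\Pi_X\big(y^k-r\operatorname{sign}F(y^k)\big), \tag{4.10}$$
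where $\Pi_X$ is the projection onto $X$. For $r\le\frac14$, this is a fading-memory sign method. Its kernel $w_j$ is $r$ times the coefficient of $\zeta^j$ in $(1-\zeta)^{-\gamma}$, and these coefficients decrease.

The proof compares averages over the past and over the future, in the manner of a Zames–Falb multiplier [18]. It uses the bound of [3] for the discrete Hilbert transform: for $q\ge2$, the operator
$$(\mathcal Hs)^k=\sum_{j\ne0}s^{k-j}/j$$
has $\ell^q$ norm $\pi\cot(\pi/2q)\le2q$. The group generated by $\mathcal H$ is studied in [6].

**Proposition 4.3.** *Let Assumption 1 hold with $x^*\in X$. Take*
$$q=\log_2(48\kappa),\qquad\gamma=\frac1{9q},\qquad r=\frac1{48\kappa},\qquad T\ge(18432\,\kappa^2)^{9q}.$$
*Then the average of $y^1,\dots,y^T$ in (4.10) is within $\frac12\sqrt N$ of $x^*$.*

*Proof.* Scale $F$ so that $L=1$. In this proof, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the inner product and norm divided by $N$ and $\sqrt N$, respectively. Then $X$ has diameter $2$, and $|F|\le2$ on $X$.

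For $k>T$, continue the sequence by $x^k=y^k$. Define
$$\hat y^k=\sum_{j\ge1}a_jx^{k+j}\in X,\qquad s^k=y^k-x^k,\qquad\hat s^k=\hat y^k-x^k.$$
We have
$$s^k+\hat s^k=\sum_{l\ne k}a_{|k-l|}(x^l-x^k).$$
Take the inner product with $F(x^k)$ and sum over $1\le k\le T$. Pairs with $1\le l\le T$ contribute a nonpositive amount, by monotonicity. The tail bound on $a_j$ controls the other pairs, and gives
$$\sum_{k=1}^T\langle F(x^k),s^k+\hat s^k\rangle\le16\,T^{1-\gamma}. \tag{4.11}$$

The sequence $s$ is supported in $[1,T]$, and $x$ is square summable because $\gamma<\frac12$. In terms of generating functions,
$$\hat s=(1-\zeta^{-1})^\gamma(1-\zeta)^{-\gamma}s.$$
At $\zeta=e^{i\phi}$ with $0<\phi<2\pi$, this multiplier is $e^{i\gamma(\pi-\phi)}$, while $\mathcal H$ has multiplier $i(\pi-\phi)$. Hence $\hat s=e^{\gamma\mathcal H}s$.

This operator is an isometry of $\ell^2$. Since $|s_i^k|\le r$, replacing $F(x^k)$ by $F(y^k)$ in (4.11) costs at most $2r^2T$.

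Next, let $d=\hat y-y=\hat s-s$. For each user,
$$\|d_i\|_{\ell^q}\le(e^{2\gamma q}-1)\,rT^{1/q}\le\tfrac14\,rT^{1/q}.$$
Consequently,
$$\sum_k(|d_i^k|-r)_+^2\le r^{2-q}\|d_i\|_{\ell^q}^q\le4^{-q}r^2T. \tag{4.12}$$

For $1\le k\le T$, the point $x_i^k$ minimizes $F_i(y^k)\,x$ over $[-1,1]\cap[y_i^k-r,\,y_i^k+r]$. Compare it first with $y_i^k+\frac r2(x_i^*-y_i^k)$, and then with the projection of $\hat y_i^k$ onto this interval. We obtain
$$\langle F(y^k),s^k\rangle\ge\frac r{2\kappa}|y^k-x^*|^2,\qquad F_i(y^k)\,\hat s_i^k\ge-|F_i(y^k)|\,(|d_i^k|-r)_+.$$
Combining these relations with (4.11), (4.12) and the Cauchy–Schwarz inequality yields
$$\frac1T\sum_{k=1}^T|y^k-x^*|^2\le\kappa\Big(\frac{32\,T^{-\gamma}}r+4r+2^{2-q}\Big)\le\frac14.$$
The claim follows by convexity. □

## 5. Summary and conclusions.

We have bounded from below the efficiency loss caused by uncoordinated steplengths, for unconstrained problems with many scalar users.

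(1) *Linear-span methods.* Adversarial variation within any range of ratio $\rho>1$ raises the exponent of $\kappa$. For the question left open in [12], this means that mirror-prox and dual extrapolation cannot keep their complexity under such variation. No other linear combination of the users' steps restores it. The same is true of accelerated methods for minimization.

(2) *Fading-memory sign methods.* These need no steplength coordination. For constant accuracy on problems with solution in the unit cube, their optimal complexity lies between $\exp(\Omega(\log^2\kappa/\log\log\kappa))$ and $\exp(O(\log^2\kappa))$.

Several questions remain. We have not shown that the exponents in Theorem 3.5 are attained for a fixed $\rho$. The monotone instances in Theorems 3.5(a) and 4.2 are general maps, and we do not claim that they are Lagrangian maps. Finally, our arguments do not cover algorithms in which each user applies an arbitrary nonlinear rule to its past steps. We have not determined whether such algorithms can achieve a bound that is polynomial in $\kappa$ and $\rho$ and independent of $N$.
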